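# Nonconvergence and Iterated-Logarithm Sampling in the Projected Gaussian Markov Improvement Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the convergence guarantees of the projected Gaussian Markov improvement algorithm (pGMIA) and its multi-layer extension can be strengthened. We first show that the published guarantee needs an additional hypothesis. With one region-layer dimension, random projection updates, and any fixed cap on the fitted prior precision, the pGMIA has positive probability of never simulating the optimum of a three-valued problem with normal noise. On a five-dimensional instance with a Latin hypercube design, this probability exceeds 0.99 when the noise is small enough. We then give three conditions that each restore convergence, and find the worst-case sampling rate of the search once every solution has been simulated. With $m$ layers and continuous outputs of finite variance, every solution receives at least order $\log_m t$ replications in $t$ iterations, where $\log_m$ is the $m$-fold logarithm. On a two-valued problem, one solution receives only $(\log_m t)^{1+o(1)}$ replications, under every projection rule. Consequently, the search can need a tower of $m$ exponentials on problems that equal allocation solves with a budget linear in the output variance.

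**Additional Key Words and Phrases:** Gaussian Markov random field, discrete optimization via simulation, projection, complete expected improvement, lower bounds

## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, the goal is to minimize the mean of a simulation output over a finite set. The **Gaussian Markov improvement algorithm (GMIA)** of Salemi et al. [2019] models the unknown means by a **Gaussian Markov random field (GMRF)** and samples according to the **complete expected improvement (CEI)**. To reach higher dimensions, Li and Song [2024] propose the pGMIA. It averages the responses over some coordinates, selects a region by CEI, and then selects a solution in that region by CEI. The averaged coordinates are changed periodically. Their pGMIA+ applies the same idea over $m$ layers.

Theorem 4.1 and Corollary 4.2 of Li and Song [2024] state that both algorithms converge almost surely, with no restriction on the projection rule. No rate is given. Two features of the projected search limit what can be guaranteed.

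(i) When the projection changes, a region's solutions are also simulated through other regions. The estimated variance of a region can therefore vanish although the region is never selected.

(ii) A tie between region averages draws sampling away from the other regions. Such ties arise from symmetries and inactive coordinates, and their effects compound across layers.

Earlier analyses of expected improvement (EI) concern a single layer. Locatelli [1997] and Bull [2011] show that EI can fail on a continuous domain when the scale of the prior is estimated. We borrow from Bull's example the idea of hiding the optimum behind a plateau. Yarotsky [2013] obtains failure for very smooth fixed priors. Our mechanism differs from these: the domain is finite, the prior variances are bounded below, and the same algorithm converges if its projection is frozen.

On rates, Ryzhov [2016] shows that EI with known variances samples suboptimal alternatives only logarithmically often. Chen and Ryzhov [2019] show that a modified CEI rule instead attains the optimal allocation when the means are distinct. Each of our logarithms comes, as in Ryzhov's analysis, from comparing a polynomially small criterion with an exponentially small one. We know of no earlier rate result for hierarchical CEI.

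This article makes three contributions. Theorem 3.1 shows that random projection updates can destroy convergence; it assumes one region-layer dimension and an arbitrary fixed cap on the prior precision. Proposition 4.1 gives conditions that restore convergence. Theorems 4.2 and 4.3 show that, once all solutions have been simulated, the worst-case sampling rate has exactly one logarithm per layer, whatever the projection rule.

Section 2 describes the search and the properties of CEI that we need. Section 3 presents the counterexample, Section 4 gives the rates, and Section 5 concludes. All proofs are in the appendices.

## 2 HIERARCHICAL SEARCH WITH PROJECTED GMRFS

Let $\mathscr X\subset\mathbb Z^d$ be a box of $n$ solutions, with at least two values in each coordinate. We minimize $y(\mathbf x)=\mathrm E[Y(\mathbf x)]$. A simulated solution has replication count $r(\mathbf x)$, sample mean $\bar Y(\mathbf x)$, and sample variance $S^2(\mathbf x)$. After iteration $t$, its count is $r_t(\mathbf x)$, and the algorithm reports the sample-best solution $\tilde{\mathbf x}_t$.

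We write $\log_m$ and $\exp_m$ for $m$-fold iterates. We also use $L(u)=\log(e+u)$ and its iterates $L_j$. Note that $L(uv)\le L(u)+L(v)$, that $L_j(t)\sim\log_j t$, and that $L_2(u)/u$ is decreasing.

### 2.1 The Search

A *projection* is an ordered partition of the coordinates into $m\ge2$ batches of fixed positive sizes $d_1,\dots,d_m$. A *layer-$j$ node* is a set of solutions obtained by fixing the coordinates in batches $j,\dots,m$. Layer-1 nodes are single solutions, and $\mathscr X$ is the only node of layer $m+1$. The *children* of a node are the nodes of the next lower layer that it contains. When $m=2$, layer-2 nodes are called *regions*.

A node is *complete* if all its solutions have been simulated. It is *observed* if it is complete or contains at least two simulated solutions. An observed node $R$ with $\nu$ simulated solutions has the statistics

$$
\bar Z(R)=\frac1\nu\sum_{\mathbf x}\bar Y(\mathbf x),\qquad
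V(R)=\frac{1-\nu/|R|}{\nu(\nu-1)}\sum_{\mathbf x}\big(\bar Y(\mathbf x)-\bar Z(R)\big)^2+\frac1{\nu^2}\sum_{\mathbf x}\frac{S^2(\mathbf x)}{r(\mathbf x)}. \tag{1}
$$

The sums run over its simulated solutions, and the first term of $V(R)$ is zero if $R$ is complete. These are Equations (6) and (8) of Li and Song [2024].

Define the *precision* $h_R=1/V(R)$, with $h_R=0$ if $R$ is unobserved. For a complete node,

$$
\min_{\mathbf x\in R}h_{\mathbf x}\le h_R\le n^2\min_{\mathbf x\in R}h_{\mathbf x}. \tag{2}
$$

To *search* a node, place a GMRF prior $\mathcal N(\beta\mathbf 1,\mathbf T^{-1})$ on the responses $Z_b$ of its children. The matrix $\mathbf T$ is strictly diagonally dominant. Its off-diagonal entries are nonpositive and vanish except between lattice neighbors. Condition on the values $\bar Z(b)$, treated as independent normal observations with variances $V(b)$.

Let $a$ be the observed child with the smallest $\bar Z$. Let $s$ maximize the posterior expectation $\mathrm{CEI}(b)=\mathrm E(Z_a-Z_b)^+$. The search selects $a$, $s$, and the child that contains the node's sample-best solution. Each selected solution receives $r\ge2$ replications, and each larger selected child is searched in turn. One *iteration* is a search of $\mathscr X$ under the current projection.

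For $m=2$, this is the pGMIA, with three additions:

- The initial design has $n_s\ge2$ solutions in each of $n_r$ regions.
- A selected region is first topped up to $n_s$ simulated solutions.
- After a projection update, new solutions are simulated if fewer than $n_r$ regions are observed.

For $m\ge3$, we follow the description of the pGMIA+ in Section 4.2 of Li and Song [2024], with inference on every layer. We have not consulted their supplement. Our results for $m\ge3$ use the rule above only after every solution has been simulated, so they do not depend on how incomplete nodes are handled.

### 2.2 Properties of CEI

**Assumption 1.** *All replications are independent. At each solution they are identically distributed, with an atomless distribution of finite variance.*

**Assumption 2.** *There is a finite $\Lambda$, which may depend on the run, that bounds the diagonal of every prior precision matrix used. Every prior mean $\beta$ lies in the convex hull of the sample means computed so far.*

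Atomlessness ensures that $S^2(\mathbf x)>0$. A run-dependent $\Lambda$ exists whenever the hyperparameters are updated finitely often, as Li and Song assume. Their maximum likelihood estimators of $\beta$ satisfy the last condition (Appendix A).

A *tie* is a set $\mathcal A$ of at least two complete children that contains $a$ and whose members have the same true average of $y$. Put $h_{\mathcal A}=\min_{b\in\mathcal A}h_b$, and let $h_{\min}$ be the smallest precision among all children.

**Lemma 2.1.** *Consider one search in which $|\beta|$ and all $|\bar Y(\mathbf x)|$ are at most $B$, the diagonal of $\mathbf T$ is at most $\Lambda$, and every simulated solution satisfies*

$$
h_{\mathbf x}\big(\bar Y(\mathbf x)-y(\mathbf x)\big)^2\le\Gamma L_2(h_{\mathbf x}). \tag{3}
$$

*For each $\Delta>0$ there is $C=C(B,\Lambda,\Gamma,\Delta,n)$ such that:*

*(a) $\min\{h_a,h_s\}\le\exp(C(1+h_{\min}))$.*

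*(b) If $\mathcal A$ is a tie, then $\min\{h_a,h_s\}\le C(1+h_{\mathcal A})L(h_{\mathcal A})^C$.*

*(c) If $\mathcal A$ is a tie, $s$ is observed, $\bar Z(s)-\bar Z(a)\ge\Delta$, and $h_a\ge C$, then $h_s\le CL(h_{\mathcal A})$.*

The proof is in Appendix A. Part (a) says that one layer loses at most one exponential, and part (c) says that a tie forces this loss.

## 3 NONCONVERGENCE UNDER PROJECTION UPDATES

Let $I$ be an interval of $k\ge3$ integers containing $-1,0,1$, and let $\mathscr X=I^d$ with $d\ge2$. Define

$$
y_0(\mathbf x)=\begin{cases}1,&x_i=0\text{ for some }i,\\0,&\text{otherwise,}\end{cases}
\qquad
y_*(\mathbf x)=\begin{cases}-1,&\mathbf x=\mathbf 0,\\ y_0(\mathbf x),&\text{otherwise.}\end{cases}
$$

A *wall solution* has a zero coordinate. A *wall node* has a zero among its fixed coordinates, and all other nodes are *open*.

When $d_2=1$, the regions are the slabs $\{x_i=v\}$. Call an initial design *good* if:

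- it omits $\mathbf 0$;
- it has at least two solutions in every wall slab; and
- it has both a wall solution and a non-wall solution in every open slab.

**Theorem 3.1.** *Run the pGMIA on $y_*$ with independent $\mathcal N(0,\sigma^2)$ noise, $d_2=1$, and $n_r=k$. Draw a uniformly random projection every $p$ iterations, for any fixed $p$. Suppose that Assumption 2 holds with a deterministic $\Lambda$ that does not depend on $\sigma$. Suppose also that the initial design is independent of the noise and is good with probability $\pi>0$. Then*

$$
\Pr(\mathbf 0\text{ is never simulated})>0\quad\text{for every }\sigma>0,
$$

*and*

$$
\liminf_{\sigma\downarrow0}\Pr(\mathbf 0\text{ is never simulated})\ge\pi.
$$

*If $n_s=k\ge d\ge3$ and the initial regions receive independent uniform Latin hypercube designs, then*

$$
\pi\ge1-k^{2-d}-(d-1)(k-1)\big(1-(1-1/k)^{d-2}\big)^{k-1}. \tag{4}
$$

See Appendix B for the proof. For $d=5$ and $n_r=n_s=k=10$, bound (4) exceeds $0.998$.

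The failure arises as follows. The simulated solutions of a wall slab all have mean 1, and they keep receiving replications through open slabs in other directions. Both terms of $V$ in (1) therefore tend to zero, although the slab contains the unsimulated optimum. Meanwhile, the open slabs are tied, so one of them always has a larger CEI than the wall.

Theorem 3.1 allows any schedule of hyperparameter updates, including finitely many. It therefore contradicts Theorem 4.1 of Li and Song [2024] for every implementation that maximizes the likelihood subject to a cap on the prior precision, however large. Their estimation problems do not state a cap. Some convention is needed, however, because when the observed region averages are close together, the likelihood approaches its supremum only as the prior precision tends to infinity.

## 4 WORST-CASE SAMPLING RATE

Say that a run *covers* if every solution is eventually simulated at least once. Section 4.1 shows that covering suffices for convergence and gives a rate. Section 4.2 shows that this rate is essentially best possible. The proofs are in Appendix C.

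### 4.1 A Corrected Guarantee

**Proposition 4.1.** *Under Assumptions 1 and 2, the pGMIA covers almost surely if any one of the following holds:*

*(i) The projection changes finitely often.*

*(ii) The values $y(\mathbf x)$ are distinct.*

*(iii) For incomplete observed regions, $V(R)$ is replaced by $\max\{V(R),v_0\}$ for a fixed $v_0>0$.*

**Theorem 4.2.** *Under Assumptions 1 and 2, for every $y$, every $m\ge2$, and every projection rule, almost every run that covers satisfies*

$$
\liminf_{t\to\infty}\frac{\min_{\mathbf x}r_t(\mathbf x)}{\log_m t}>0.
$$

*On these runs, $\tilde{\mathbf x}_t$ is optimal for all large $t$.*

Condition (ii) gives no uniform finite-time guarantee. With normal noise, the law of the first $t$ iterations is continuous in $y$ in total variation. Hence, for any given horizon, a small perturbation of $y_*$ has distinct values and retains nearly all of the failure probability in Theorem 3.1.

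### 4.2 A Matching Example

**Theorem 4.3.** *Let $y=y_0$. Under Assumptions 1 and 2, for every $m\ge2$, all batch sizes, and every projection rule, almost every run that covers satisfies*

$$
C^{-1}\log_m t\le r_t(\mathbf 0)\le C(\log_m t)(\log_{m+1}t)^C
$$

*for all large $t$, where $C<\infty$ depends on the run. In particular, $r_t(\mathbf 0)=(\log_m t)^{1+o(1)}$.*

The projection rule may be fixed, random, or chosen from the data. The theorem applies even if the initial design contains every solution. The next result turns this undersampling into optimization error.

**Corollary 4.4.** *Fix an implementation of the $m$-layer search that almost surely covers and satisfies Assumption 2 on $y_0$ with standard normal noise.*

*(a) On $y_*$ with standard normal noise,*

$$
\Pr(\tilde{\mathbf x}_t\ne\mathbf 0)\ge\exp\big(-(\log_m t)^{1+o(1)}\big).
$$

*(b) Start from $y_0$ with standard normal noise. Subtract $2/q$ from each output at $\mathbf 0$ independently with probability $q$. The resulting problem has mean $y_*$ and variances at most $4/q$. For every $\gamma\in(0,1)$,*

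$$
\lim_{q\downarrow0}\Pr\Big(\tilde{\mathbf x}_t\ne\mathbf 0\text{ for all }t\text{ with }1/q\le t\le\exp_m\big(q^{-(1-\gamma)}\big)\Big)=1.
$$

In (a), the error probability decays more slowly than every power of $t$ when $m=2$, and more slowly than every power of $\log t$ when $m=3$. Under equal allocation it decays exponentially. In (b), Chebyshev's inequality shows that $\lceil16n/(\alpha q)\rceil$ replications per solution identify the optimum with probability at least $1-\alpha$.

## 5 CONCLUSIONS

Changing the projection can make the pGMIA certain about a region that it has not explored. A variance floor for incomplete regions removes this failure. The worst-case sampling rate is then still an iterated logarithm, with one logarithm per layer, and no projection rule improves it.

A better guarantee therefore requires a change to the sampling rule. For instance, one extra replication per iteration, assigned cyclically, gives $r_t(\mathbf x)\ge\lfloor t/n\rfloor$ and hence exponentially small error for normal outputs.

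These are worst-case results based on exact ties, and they do not conflict with the good empirical performance reported by Li and Song [2024]. We have not extended Theorem 3.1 to $d_2>1$ or $m>2$.

## APPENDICES

Throughout, $C$ denotes a finite constant whose value may increase from line to line.

### A PROOF OF LEMMA 2.1

**Posterior moments.** Let $\mathbf H=\operatorname{diag}(h_b)$. The posterior covariance $\mathbf G=(\mathbf T+\mathbf H)^{-1}$ is entrywise nonnegative, because $\mathbf T+\mathbf H$ is a nonsingular M-matrix. The posterior mean is $\mathbf M=\mathbf G(\beta\mathbf T\mathbf 1+\mathbf H\bar{\mathbf Z})$.

We have $\mathbf T\mathbf 1>0$ and $\mathbf G(\mathbf T+\mathbf H)\mathbf 1=\mathbf 1$. Thus $M_b$ is a convex combination of $\beta$ and the observed $\bar Z(c)$, in which $\bar Z(c)$ has weight $G_{bc}h_c$. Also $G_{bb}\ge1/(T_{bb}+h_b)$. Hence

$$
G_{bc}h_c\le1,\qquad G_{bb}\ge\frac1{h_b+\Lambda},\qquad |M_b-\bar Z(b)|\le\frac{2B\Lambda}{h_b+\Lambda}, \tag{5}
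$$

where the last inequality applies to observed $b$.

The same reasoning applies to the estimator of $\beta$. Let $\mathbf T'$ be the Schur complement of $\mathbf T$ on the observed children, and let $\mathbf H'$ be the restriction of $\mathbf H$. The matrix $\mathbf T'$ is again a strictly diagonally dominant M-matrix. The maximum likelihood estimator has weights proportional to

$$
(\mathbf T'^{-1}+\mathbf H'^{-1})^{-1}\mathbf 1=\mathbf H'(\mathbf T'+\mathbf H')^{-1}\mathbf T'\mathbf 1>0,
$$

as claimed in Section 2.2.

For $b\ne a$, put $g_b=\min\{h_a,h_b\}$ and $\mu_b=M_a-M_b$, and let $W_b$ be the posterior variance of $Z_a-Z_b$. From $\mathbf H\preceq\mathbf T+\mathbf H\preceq\mathbf H+2\Lambda\mathbf I$,

$$
\frac1{g_b+2\Lambda}\le W_b\le\frac2{g_b}. \tag{6}
$$

**Bounds on CEI.** We have $\mathrm{CEI}(b)=\Psi(\mu_b,W_b)$, where $\Psi(\mu,W)=\mathrm E(\mu+\sqrt W\xi)^+$ and $\xi$ is standard normal. The function $\Psi$ is continuous and strictly increasing in each argument. It satisfies

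$$
\tfrac16\sqrt W e^{-\mu^2/W}\le\Psi(\mu,W)\le\mu^++\sqrt W,
$$

and $\Psi(\mu,W)\le\sqrt W e^{-\mu^2/(2W)}$ when $\mu\le0$. The lower bound follows by using $(v+z)^2/2\le v^2+z^2$ in $\int_0^\infty v\phi(v+z)\,dv$.

Now $|\mu_b|\le2B$. If $b$ is observed, (5) also gives

$$
|\mu_b-(\bar Z(a)-\bar Z(b))|\le\frac{4B\Lambda}{g_b+\Lambda}. \tag{7}
$$

Since $\bar Z(a)\le\bar Z(b)$ for observed $b$, we obtain

$$
e^{-C(1+g_b)}\le\mathrm{CEI}(b)\le C/\sqrt{g_b}, \tag{8}
$$

where the upper bound is vacuous if $g_b=0$. If $\bar Z(b)-\bar Z(a)\ge\Delta$ and $g_b\ge C$, then $\mu_b\le-\Delta/2$, so

$$
\mathrm{CEI}(b)\le e^{-g_b/C}. \tag{9}
$$

**Part (a).** We have $s\ne a$ because $\mathrm{CEI}(a)=0$. Some $b\ne a$ has $g_b=h_{\min}$. Apply (8) to both sides of $\mathrm{CEI}(b)\le\mathrm{CEI}(s)$.

**Part (b).** Choose $b\in\mathcal A\setminus\{a\}$ with $g_b=h_{\mathcal A}=:g$. By (2), the smallest precision of a solution in $a\cup b$ lies in $[g/n^2,g]$. The true averages of $a$ and $b$ agree, so (3) gives

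$$
(\bar Z(a)-\bar Z(b))^2\le4n^2\Gamma L_2(g)/g.
$$

Together with (7) and $|\mu_b|\le2B$, this yields $\mu_b^2(g+2\Lambda)\le CL_2(g)$. Therefore

$$
\mathrm{CEI}(s)\ge\mathrm{CEI}(b)\ge\frac1{C\sqrt{1+g}\,L(g)^C}. \tag{10}
$$

Combine this with the upper bound in (8).

**Part (c).** Inequalities (9) and (10) give $g_s\le C_1L(h_{\mathcal A})\le C_1L(h_a)$ for a constant $C_1$. Once $h_a$ exceeds a constant, $h_a>C_1L(h_a)$. Thus $g_s=h_s$. ∎

### B PROOF OF THEOREM 3.1

Generate the entire noise sequence at each solution in advance. Let $\bar e_j$ and $S_j^2$ be the sample mean and variance of its first $j$ terms, and put $h(j)=j/S_j^2$. For $\Gamma\ge1$ and $0<\epsilon\le1/2$, let $E(\Gamma,\epsilon)$ be the event that, at every solution and for all $j\ge2$,

$$
h(j)\bar e_j^{\,2}\le\Gamma L_2(h(j)),\qquad \frac{\sqrt j}{\Gamma\epsilon}\le h(j)\le\frac{\Gamma j}{\epsilon}. \tag{11}
$$

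Let $F(\Gamma)$ be the event that, for all $t$, each coordinate is the region-layer coordinate in at least $t/(2d)-\Gamma$ of the first $t$ iterations. By the strong law, $\Pr F(\Gamma)\to1$ as $\Gamma\to\infty$.

**Lemma B.1.** *(a) As $\Gamma\to\infty$, $\Pr E(\Gamma,\sigma^2)\to1$ uniformly over $\sigma^2\le1/2$. (b) For each $\sigma>0$, there is $\Gamma$ such that $\Pr E(\Gamma,\epsilon)>0$ for every $\epsilon\in(0,1/2]$.*

*Proof.* For (a), rescale the noise to unit variance. It suffices that the rescaled sequences satisfy

$$
\Gamma^{-1}\le S_j^2\le\Gamma,\qquad j\bar e_j^{\,2}/S_j^2\le\Gamma L_2(j/S_j^2)\qquad(j\ge2).
$$

These conditions do not involve $\sigma$. Almost surely they hold for some finite $\Gamma$, by the strong law and the law of the iterated logarithm.

For (b), independence allows us to treat one solution. Put $J=\lceil\epsilon^{-2}\rceil$. With positive probability, the errors $e_1,\dots,e_J$ are so close to $(-1)^l\sqrt\epsilon$, $1\le l\le J$, that $e_l^2\le2\epsilon$ and

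$$
|j\bar e_j|\le2\sqrt\epsilon,\qquad \epsilon/2\le S_j^2\le3\epsilon\qquad(2\le j\le J).
$$

This gives (11) for $j\le J$ with an absolute constant.

There is $\Gamma_0$, depending only on $\sigma$, such that the following independent event also has positive probability. For every $i\ge1$, the errors $e_{J+1},\dots,e_{J+i}$ have

- squared sum at most $\Gamma_0iL_2(i)$;
- sum of squares at most $\Gamma_0i$; and
- centered sum of squares at least $(i-1)/\Gamma_0$.

On both events, for $j=J+i$,

$$
(J-1)\epsilon/2+(i-1)/\Gamma_0\le(j-1)S_j^2\le2J\epsilon+\Gamma_0i.
$$

Since $J\epsilon\ge1$, the precision $h(j)$ is within a factor $C(\sigma)$ of $j^2/(J\epsilon+i)$. This quantity lies between $j$ and $j/\epsilon$, and $j\ge\sqrt j/\epsilon$. Finally,

$$
h(j)\bar e_j^{\,2}\le C\,\frac{\epsilon+iL_2(i)}{J\epsilon+i}\le CL_2(j)\le CL_2(h(j)).
$$

Thus (11) holds with a constant depending only on $\sigma$. ∎

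**Lemma B.2.** *There is $\epsilon_0=\epsilon_0(\Gamma,\Lambda,k,d,r)>0$ with the following property. If $\epsilon\le\epsilon_0$, the design is good, and $E(\Gamma,\epsilon)\cap F(\Gamma)$ occurs, then no wall slab is ever selected and $\mathbf 0$ is never simulated.*

*Proof.* Constants depend only on $\Gamma,\Lambda,k,d,r$. The notation $o(1)$ refers to $\epsilon\to0$, uniformly in the iteration.

A good design makes every slab observed, so projection updates trigger no simulation. Thus $\mathbf 0$ can be simulated only by selecting a wall slab. Suppose that a wall slab is first selected in iteration $t$. Everything below concerns the run up to that selection.

Let $u$ be the current smallest precision of a simulated solution. By (11), $u\ge1/(\Gamma\epsilon)$, and every sample mean is within $\eta=o(1)$ of its true value. Lemma 2.1 therefore applies with $B=2$ and $\Delta=1/(2n)$.

The simulated solutions of a wall slab $w$ all have mean 1. By (1) and (11), $V(w)\le(\Gamma L_2(u)+1)/u$. Hence

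$$
\bar Z(w)\ge1-\eta,\qquad h_w\ge\sqrt u/C. \tag{12}
$$

An open slab $b$ contains simulated solutions with means 0 and 1, so $\bar Z(b)\le1-1/n+\eta$. If $b$ is incomplete, (1) gives $1/C\le h_b\le C$. If $b$ is complete, (2) gives $h_b\ge u$. In particular, a wall slab is not sample-best and does not contain the sample-best solution. It can be selected only as the CEI maximizer.

*Step 1. If some open slab of the current projection is incomplete, then the wall slab is not selected and a new solution is simulated.*

Suppose first that the sample-best slab $a$ is complete. By (8), the wall slab and all complete slabs have CEI $o(1)$, whereas incomplete open slabs have CEI at least $1/C$. The maximizer is therefore an incomplete open slab.

Suppose next that $a$ is incomplete. The region-layer graph is a path with $w$ in its interior. Choose an open slab $b$ on the opposite side of $w$ from $a$. The Markov property and (5) give

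$$
G_{ab}=\frac{G_{aw}G_{bw}}{G_{ww}}\le\frac{h_w+\Lambda}{h_w^2}=o(1).
$$

Also $W_w\le G_{aa}+1/h_w$ and $W_b\ge G_{aa}-2G_{ab}$. Thus $W_b\ge W_w-o(1)$, while (6) gives $W_w\in[1/C,C]$.

By (5) and (12), $M_w\ge1-o(1)$. The mean $M_b$ is a convex combination of numbers at most $1+\eta$, with weight at least $h_b/(h_b+\Lambda)\ge1/C$ on $\bar Z(b)$. Hence $M_b\le1-1/C$ and $\mu_b\ge\mu_w+1/C$. Continuity and strict monotonicity of $\Psi$ on compact sets now give $\mathrm{CEI}(b)>\mathrm{CEI}(w)$ for small $\epsilon$.

In both cases an incomplete open slab is selected. Within it, (8) shows that unsimulated solutions have CEI at least $1/C$ and simulated solutions have CEI $o(1)$. A new solution is therefore simulated, either by the top-up or by CEI.

*Step 2. At iteration $t$, some solution has very low precision.*

Put $\lambda=L(t/\epsilon)$. Consider an earlier occasion on which a wall solution $\mathbf x$ was simulated again. It was the CEI maximizer in an open slab. That slab was complete, by the last paragraph of Step 1.

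The $(k-1)^{d-1}\ge2$ non-wall solutions of that slab form a tie. Their counts are at most $Ct$, so their precisions are at most $Ct/\epsilon$. Lemma 2.1(c) gives $h_{\mathbf x}\le C\lambda$, and (11) then gives $r(\mathbf x)\le C\lambda^2$. Consequently, at iteration $t$ every simulated wall solution has count at most $C\lambda^2$ and precision at most $C\lambda^2/\epsilon$.

By Step 1, all open slabs of the projection used in iteration $t$ are complete. They form a tie, and each contains a wall solution. By (2) and Lemma 2.1(c), $h_w\le CL(\lambda/\epsilon)$. With (12), this gives

$$
\frac1{\Gamma\epsilon}\le u\le C\big(L(\lambda)+L(1/\epsilon)\big)^2.
$$

For small $\epsilon$, this forces

$$
\lambda\ge1/\epsilon,\qquad u\le CL(\lambda)^2. \tag{13}
$$

Let $\mathbf x^\circ$ attain $u$. By (11), its count is at most $(\Gamma\epsilon u)^2$. Applying (11) again, its precision at every earlier time was at most $\Gamma^3\epsilon u^2\le CL(\lambda)^4$.

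*Step 3. This is impossible.*

Since $\mathbf x^\circ\ne\mathbf 0$, it has a nonzero coordinate $i$. Consider an iteration before $t$ in which $i$ is the region-layer coordinate and no new solution is simulated. By Step 1, all open slabs in direction $i$ are complete, so they form a tie. One of them contains $\mathbf x^\circ$.

By (2) and Lemma 2.1(b), some selected slab has precision at most $CL(\lambda)^5$. It is open, by the minimality of $t$. By (2) and Lemma 2.1(a), its search simulates a solution of precision at most $\exp(CL(\lambda)^5)$. By (11), the count of that solution obeys a bound of the same form.

Each simulation increases a count, so there are at most $n\exp(CL(\lambda)^5)$ such iterations. At most $n$ iterations simulate a new solution. The event $F(\Gamma)$ therefore gives $L(t)\le CL(\lambda)^5$. Using (13),

$$
\lambda\le L(t)+L(1/\epsilon)\le CL(\lambda)^5.
$$

Thus $\lambda\le C$, which contradicts $\lambda\ge1/\epsilon$ for small $\epsilon$. ∎

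*Proof of Theorem 3.1.* Fix $\sigma$. Choose $\Gamma$ so large that Lemma B.1(b) applies and $\Pr F(\Gamma)>1-\pi$. Then choose $\epsilon\le\min\{\epsilon_0,1/2\}$. The noise is independent of the design and the projections, so the hypotheses of Lemma B.2 hold with positive probability.

For the limit, take $\epsilon=\sigma^2$ and use Lemma B.1(a). Let $\sigma\to0$ first, and then let $\Gamma\to\infty$.

It remains to prove (4). The design contains $\mathbf 0$ with probability $k/k^{d-1}$. Every slab contains exactly $k$ design solutions. An open slab in the initial direction has between 1 and $d-1<k$ wall design solutions, so it contains both kinds.

Each of the other $(d-1)(k-1)$ open slabs receives one design solution from each initial region. The one from the initial wall region is a wall solution. The other $k-1$ are non-wall solutions independently, each with probability $(1-1/k)^{d-2}$. A union bound gives (4). ∎

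### C PROOFS FOR SECTION 4

For i.i.d. outputs of finite variance, the sample mean of $j$ replications has error $O(\sqrt{\log\log j/j})$ almost surely [Hartman and Wintner 1941]. Under Assumption 1, the sample variances are also positive and converge to positive limits.

Thus, on almost every run, Lemma 2.1 applies to all searches with the same constants, and every simulated solution satisfies

$$
r(\mathbf x)/C\le h_{\mathbf x}\le Cr(\mathbf x). \tag{14}
$$

In the next three proofs we fix such a run and let constants depend on it.

*Proof of Proposition 4.1.* Let $A$ be the set of solutions simulated infinitely often. Suppose that a region is selected infinitely often. The precisions of the solutions chosen in it tend to infinity, so Lemma 2.1(a) shows that the whole region lies in $A$.

It follows that the precisions of the selected regions tend to infinity. By Lemma 2.1(a) at the region layer, so does the smallest precision among all regions of the current projection. The proof of that part of the lemma is unaffected by the floor in (iii).

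Suppose that $\mathbf x$ is never simulated. Take a projection used infinitely often, and let $R$ be its region containing $\mathbf x$. Along the iterations using this projection, $R$ is eventually observed and $h_R\to\infty$. This contradicts (iii).

The second term of $V(R)$ in (1) shows that all simulated solutions of $R$ lie in $A$. The first term then shows that they have equal means, which contradicts (ii). Under (i), these solutions are eventually simulated only by selecting $R$. Hence $R\subseteq A$, which is again a contradiction. ∎

*Proof of Theorem 4.2.* Let $t_0$ be a time by which the run has covered, and put $\rho(R)=\min_{\mathbf x\in R}r(\mathbf x)$. By (2), (14), and Lemma 2.1(a), every later search of a node $R$ selects a child $b$ with $\rho(b)\le f(\rho(R))$, where $f(u)=e^{Cu}$.

Put $u=\min_{\mathbf x}r_t(\mathbf x)$. Counts never decrease. Descending through the $m$ layers therefore shows that every iteration in $(t_0,t]$ simulates a solution whose count is at most $f^{\circ m}(u)$. Hence $t-t_0\le nf^{\circ m}(u)$. Taking $m$ logarithms gives $L_m(t)\le Cu$. The last assertion follows from the strong law. ∎

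*Proof of Theorem 4.3.* The lower bound is Theorem 4.2. That theorem also shows that all precisions tend to infinity and all sample means converge.

The function $y_0$ equals 1 throughout a wall node. An open node has at least two open children. By symmetry they have the same true average, which is at most $1-1/n$. Hence there is $t_0$ after which every search of an open node has the following properties:

- Its open children form a tie.
- A wall child can be selected only as the CEI maximizer.
- Lemma 2.1(c) applies to any such selection, with $\Delta=1/(2n)$.

Call the selection of a layer-$i$ wall child of an open node an *entry at layer $i$*. For $1\le j\le m$, let $N_j$ count the iterations in $(t_0,t]$ that have an entry at some layer $i\ge j$. Put $N_0=t$.

Suppose that $\mathbf x$ has more than $d_1+\dots+d_{j-1}$ zero coordinates. Under every projection, one of its zeros lies in batch $j$ or higher. Simulating $\mathbf x$ therefore requires an entry at layer $j$ or higher, and so

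$$
r_t(\mathbf x)\le C(1+N_j). \tag{15}
$$

We claim that

$$
N_j\le CL(N_{j-1})L_2(N_{j-1})^C,\qquad 1\le j\le m. \tag{16}
$$

Consider an entry into a wall node $w$ at a layer $i\ge j$, during $(t_0,t]$. Take an open sibling $b$ of $w$, and the solution of $b$ whose free coordinates are all zero. This solution has $d_1+\dots+d_{i-1}$ zeros. Its count is at most $C(1+N_{j-1})$, by (15) if $j\ge2$ and trivially if $j=1$.

By (2) and (14), $h_b\le C(1+N_{j-1})$. Lemma 2.1(c) now gives

$$
h_w\le CL(N_{j-1}).
$$

Since $y_0$ is constant on $w$, the children in every search inside $w$ form a tie. Apply (2) and Lemma 2.1(b) at each of the $i-1$ remaining layers, and then use (14). This shows that the iteration simulates a solution whose count is at most $CL(N_{j-1})L_2(N_{j-1})^C$. Each solution can play this role at most that many times, which proves (16).

Induction on (16) gives $N_j\le CL_j(t)L_{j+1}(t)^C$. Finally, apply (15) with $\mathbf x=\mathbf 0$ and $j=m$. ∎

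*Proof of Corollary 4.4.* Let $\Pr_0$ and $\Pr_*$ denote the laws on $y_0$ and $y_*$ with standard normal noise. Fix $\gamma\in(0,1)$, and put $u_t=(\log_m t)^{1+\gamma}$. Let $A_t$ be the event that, after iteration $t$,

$$
\tilde{\mathbf x}_t\ne\mathbf 0,\qquad 0<r_t(\mathbf 0)\le u_t,\qquad\bar Y(\mathbf 0)\le2.
$$

By Theorems 4.2 and 4.3, $\Pr_0$-almost surely $A_t$ holds for all large $t$.

(a) We use a standard change of measure, as in Lai and Robbins [1985]. On the history up to iteration $t$, the likelihood ratio of $\Pr_*$ to $\Pr_0$ is $\exp(-2r_t(\mathbf 0)\bar Y(\mathbf 0))$. Hence

$$
\Pr\nolimits_*(\tilde{\mathbf x}_t\ne\mathbf 0)\ge e^{-4u_t}\Pr\nolimits_0(A_t).
$$

Since $\Pr_0(A_t)\to1$ and $\gamma$ is arbitrary, (a) follows.

(b) The modified output at $\mathbf 0$ has mean $-1$ and variance $4/q-3$. Put $t_q=\lfloor\exp_m(q^{-(1-\gamma)})\rfloor$. With $\Pr_0$-probability tending to 1, $A_t$ holds for all $t\ge1/q$. On this event, for small $q$, we have $r_{t_q}(\mathbf 0)\le q^{-(1-\gamma^2)}$.

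Couple the original and modified runs by using the same normal noise and the same internal randomization. With probability at least $1-q^{\gamma^2}$, none of the first $\lfloor q^{-(1-\gamma^2)}\rfloor$ outputs at $\mathbf 0$ is modified. On both events, the two runs agree through iteration $t_q$. ∎
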